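\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[a4paper,margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemm}{Lemma}
\renewcommand{\thelemm}{A.\arabic{lemm}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\cI}{\mathcal I}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}[1]{\noindent\textbf{\emph{The proof of #1.}} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\begin{center}
{\large\bf Optimal subsampling for functional composite quantile regression\\ without finite Fisher information}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In functional composite quantile regression, the existing limit theorem for a subsample of $n$ out of $N$ curves gives a variance of order $1/n$. This paper constructs a subsampling estimator whose error has the smallest possible order for every log-concave error density. The density is unknown and its Fisher information may be infinite. With $d$ spline coefficients, $n$ is replaced by $N\int_{d/N}^{n/(2N)}H(u)^2du$, where $H$ is the sum of the two tail hazards. A lower bound for adaptive, response-dependent selection matches this for each density, with constants free of the density. For Gaussian curves the studentized estimator is asymptotically normal at the optimal rate, with a Berry--Esseen bound of order $1/d$ around the spline target. Under uniform or exponential errors the variance factor is $d/N^2$, which is below $1/N$, and a subsample of order $d\log^2N$ attains the full-data minimax rate.
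\end{abstract}

\noindent\textbf{Keywords:} composite quantile regression, functional data, log-concave errors, massive data, subsampling

\section{Introduction}

The functional linear model relates a scalar response to a covariate that is observed as a curve. Quantile methods for it were developed by Cardot et al.\ (2005) and Kato (2012), and Sang et al.\ (2022) obtained a Bahadur representation and pointwise limits for a smoothed estimator. These fits become expensive when the number $N$ of curves is large.

Subsampling lowers the cost by fitting only $n$ units. Wang \& Ma (2021) derived optimal probabilities for quantile regression, and Jin et al.\ (2023), among others, did so for composite quantile regression (CQR). Wang et al.\ (2026) reduce the variance further by stratification, and Wang \& Xi (2026) optimize its second-order term. Su \& Wang (2024) add a correction computed from all the data and reach the rate $\max(n^{-1},N^{-1/2})$. The benchmark in this literature is a full-data estimator with variance of order $1/N$.

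For functional covariates, Liu et al.\ (2023) treated generalized linear models and Yan et al.\ (2023) treated quantile regression. Vayness \& Sangnier (2026) give a related theory for kernel methods. The closest work is Pan et al.\ (2024). Their Theorem 2.1 states that a subsampled spline CQR estimator with fixed levels is asymptotically normal with variance proportional to $1/n$, and they minimize this variance over the sampling probabilities.

When the error density has a sharp edge, its Fisher information is infinite and $1/N$ is the wrong benchmark. Faster rates are known for extreme regression quantiles in fixed dimension (Smith 1994; Chernozhukov 2005), for linear models with uniform noise (Yi \& Neykov 2024), and for nonparametric regression with one-sided errors (Jirak et al.\ 2014). Compton \& Valiant (2025) estimate a scalar location at the two-point testing rate, up to logarithms, for unknown symmetric log-concave densities. Zhu et al.\ (2022) use functional CQR to extrapolate extreme quantiles. We know of no earlier result giving the best accuracy of a subsample in the functional model without finite Fisher information, or a normal limit at that accuracy.

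We provide both. Our main result, Theorem \ref{main}, is a normal limit in which the factor $1/n$ of Pan et al.\ (2024) is replaced by $1/\cI$, with $\cI$ defined in (\ref{info}) and a standard error computed from the subsample. Theorems \ref{lower} and \ref{upper} show that $\cI$ is the optimal order for each log-concave density, with no logarithmic gap. In the irregular case the fit rests on about as many units as there are coefficients, so we do not use a Bahadur representation. The upper bound comes from exchanging units of neighbouring ranks. The lower bound comes from revealing the most extreme errors, which uses up at most half of the dimensions and leaves a regular problem in the rest.

Several ingredients are borrowed. Screening by pilot residuals appears in Portnoy \& Koenker (1997), selection of extreme residuals in Tao et al.\ (2020), and data-driven composite weights in Bradic et al.\ (2011). Rotation invariance under Gaussian designs was used by El Karoui et al.\ (2013). The regular part of our lower bound adapts the van Trees inequality (Gill \& Levit 1995), which Barnes et al.\ (2020) applied under communication constraints.

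Section 2 gives the estimator, its distribution and its optimality. Section 3 evaluates $\cI$ for common error laws, and Section 4 derives minimax rates for the slope function. The proofs are in the Appendix.

\section{Methodology}

The data are independent copies of $(x,y)$ from the model
\begin{equation}
y_i=\ip{x_i}{\beta}+\varepsilon_i,\qquad \ip{x}{\beta}=\int_0^1x(t)\beta(t)dt,\qquad i=1,\dots,N.
\end{equation}
The error $\varepsilon$ is independent of $x\in L^2[0,1]$ and has distribution function $F$. We write $\|g\|_\Gamma^2=\operatorname{Var}\ip{x}{g}$ for the squared prediction norm.

\subsection{Weighted composite quantile estimation of $\beta(t)$}

Let $B(t)$ be the vector of the $d=M+p+1$ B-splines of degree $p$ with $M$ equally spaced interior knots. Put $U_i=\int_0^1x_i(t)B(t)dt$ and $\Sigma=\operatorname{Cov}(U_i)$. We assume throughout that $\Sigma$ is nonsingular, but place no bound on its eigenvalues. Let $\beta_M=B\T\theta_0$ be the spline closest to $\beta$ in $\|\cdot\|_\Gamma$, and let $\Delta=\|\beta-\beta_M\|_\Gamma$.

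Take a set $S$ of units, integer ranks $1\le k_j\le|S|/2$ and weights $a_j>0$. With $\tau_j=k_j/|S|$ and $\rho_\tau(u)=u\{\tau-1(u<0)\}$, we minimize
\begin{equation}\label{cqr}
\sum_ja_j\sum_{i\in S}\big\{\rho_{\tau_j}(y_i-b_j-U_i\T\theta)+\rho_{1-\tau_j}(y_i-b_j'-U_i\T\theta)\big\}.
\end{equation}
Let $T_k(r)=\min_b\{kb+\sum_i(r_i-b)_+\}$, which is the sum of the $k$ largest entries of $r$. Minimizing (\ref{cqr}) over the intercepts leaves
\begin{equation}\label{profile}
\sum_ja_j\{T_{k_j}(r)+T_{k_j}(-r)\},\qquad r=(y_i-U_i\T\theta)_{i\in S},
\end{equation}
a rank dispersion in the sense of Jaeckel (1972). If the $U_i$, $i\in S$, affinely span $\mathbb R^d$, its minimizers form a bounded polytope, whose centroid we call the \emph{fit}. Otherwise the fit is set to zero. Regularization is through $M$ alone.

\subsection{Subsampling estimators and their asymptotic distribution}

Call a possibly randomized procedure $\hat\theta$ \emph{equivariant} if, for every nonsingular $D$ and all $u,v,c$, replacing the data $(U_i,y_i)$ by $(DU_i+u,\ y_i+U_i\T v+c)$ replaces $\hat\theta$ by $(D\T)^{-1}(\hat\theta+v)$ almost surely. Unpenalized CQR with any levels and weights is equivariant when its subsample affinely spans $\mathbb R^d$ and is chosen uniformly, or from the centred residuals of an equivariant pilot.

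We use the following condition.
\begin{itemize}
\item[(C1)] The curves are elliptical: $x=\mu+\omega G$, where $\mu$ is fixed, $G$ is a centred Gaussian element of $L^2[0,1]$, and the scalar $\omega>0$ is independent of $G$.
\end{itemize}
No moment of $\omega$ is needed if $\|\cdot\|_\Gamma$ and $\Sigma$ are computed from $G$, as we do in Theorem \ref{clt}. Thus (C1) covers the normal, $t_2$ and $t_3$ curves simulated by Pan et al.\ (2024).

Apply equivariant procedures independently to two disjoint parts of the data, and define
\begin{equation}\label{est}
\hat\beta_S(t)=B(t)\T\frac{\hat\theta_1+\hat\theta_2}{2},\qquad
\sigma^2(t)=\frac{B(t)\T\Sigma^{-1}B(t)}{4d}\,(\hat\theta_1-\hat\theta_2)\T\Sigma(\hat\theta_1-\hat\theta_2).
\end{equation}
Let $\hat\Sigma_1,\hat\Sigma_2$ be the sample covariance matrices of the $U_i$ in two further groups of $2d+1$ units. The feasible version of $\sigma^2(t)$ is
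\[
\hat\sigma^2(t)=\frac{B(t)\T\hat\Sigma_1^{-1}B(t)}{8d}\,(\hat\theta_1-\hat\theta_2)\T\hat\Sigma_2(\hat\theta_1-\hat\theta_2).
\]

\begin{theorem}\label{clt}
Assume (C1) and $d\ge5$, and let $F$ be arbitrary. Put $Z(t)=\{\hat\beta_S(t)-\beta_M(t)\}/\sigma(t)$, with $Z=0$ if $\hat\theta_1=\hat\theta_2$. For an absolute constant $C$,
\[
\sup_{t\in[0,1]}\ \sup_{v\in\mathbb R}\big|P\{Z(t)\le v\}-\Phi(v)\big|\le\frac Cd+P(\hat\theta_1=\hat\theta_2).
\]
If $x$ is Gaussian, the same bound holds with $\hat\sigma(t)$ in place of $\sigma(t)$.
\end{theorem}

The theorem does not restrict the levels, their number, or the ratio $d/n$. We may therefore choose the levels, the weights and the subsample purely to make the error small.

\subsection{Optimal subsampling}

For $0<u\le1/2$ and an error density $f$, define the tail hazards and their sum by
\[
h_+(u)=\frac{f\{F^{-1}(1-u)\}}{u},\qquad h_-(u)=\frac{f\{F^{-1}(u)\}}{u},\qquad H=h_++h_-,
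\]
and put
\begin{equation}\label{info}
\cI=\cI(d,n)=N\int_{d/N}^{n/(2N)}H(u)^2du .
\end{equation}
The upper limit reflects the budget. The lower limit reflects the dimension, and it keeps $\cI$ finite when the Fisher information is not. The remaining conditions are as follows.
\begin{itemize}
\item[(C2)] For some $L\ge1$ and all $g\in L^2[0,1]$, $E\exp\ip{x-Ex}{g}\le\exp(L^2\|g\|_\Gamma^2/2)<\infty$.
\item[(C3)] The error has a log-concave density $f$, which may depend on $N$.
\item[(C4)] $d\ge\log^2N$ and $A_1d\log^2N\le n\le N$, where $A_1$ is a sufficiently large constant depending only on $L$.
\item[(C5)] $\Delta^2\le d/\cI$.
\end{itemize}
Gaussian curves satisfy (C2) with $L=1$. Condition (C3) allows asymmetry and jumps at the ends of the support.

A \emph{screening rule with budget $n$} makes a fixed but arbitrary number of queries. Each query names a unit $i$ not yet retained and a measurable set, both chosen from the past record and an independent random seed. If $(x_i,y_i)$ lies in the set, the unit is retained and its value enters the record. Otherwise only the failure is recorded. At most $n$ units may be retained, and the estimator is any function of the record and the seed.

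Such a rule may revisit units, update its pilot at every step, and use the true $f$ and the true law of $x$. Response-dependent Poisson sampling stopped at $n$ units is an example. For $n=N$ every full-data estimator is included.

\begin{theorem}\label{lower}
Assume (C2)--(C4) and $Ex=0$. Let $e_1,\dots,e_d$ be orthonormal for $\|\cdot\|_\Gamma$, let $\beta_0\in L^2[0,1]$, and let $\cI'\ge\cI$. Draw $\beta=\beta_0+\sum_j\vartheta_je_j$ with independent $\vartheta_j\sim N(0,1/\cI')$. For every screening rule with budget $n$, every estimator $\hat\beta$ and every $s\ge0$,
\[
P\big(\|\hat\beta-\beta\|_\Gamma^2\le s\,d/\cI'\big)\le C\sqrt s+e^{-cd},
\]
where $c,C>0$ depend only on $L$.
\end{theorem}

The next algorithm attains this bound without knowing $f$. To \emph{screen a block at rank $k$} with a pilot $\theta$ means to retain the $8k$ largest and the $8k$ smallest of its residuals $y_i-U_i\T\theta$. Set
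\[
m=\lfloor n/1024\rfloor,\qquad m_0=\lfloor m/\log_2N\rfloor,\qquad N_l=2^{l+4}m_0,
\]
and let $\bar N$ be the largest $N_l$ not exceeding $N/16$. For an integer constant $A$, let $k_j=2^jAd$, for those $j\ge0$ with $k_j\le m$. Every block below consists of units not used before.

\paragraph{Algorithm 1} Screening and composite fitting at dyadic ranks.
\begin{itemize}
\item \textbf{Step 1:} Retain a whole block of size $N_0$ and fit at the single rank $m_0$. For $l=1,2,\dots$ up to $N_l=\bar N$, screen a block of size $N_l$ at rank $m_0$ with the latest fit, and fit its retained units at the single rank $m_0$. Call the last fit $\tilde\theta$.
\item \textbf{Step 2:} Screen a block of size $\bar N$ at rank $m_0$ with $\tilde\theta$. Fit its retained units at the single rank $k_0$ to get $\check\theta$.
\item \textbf{Step 3:} Screen a block of size $\bar N$ at rank $m$ with $\check\theta$. Let $s_j^+$ be the distance between its $k_j$-th and $8k_j$-th largest residuals, and define $s_j^-$ from the smallest residuals in the same way. Put $a_j=1/s_j^++1/s_j^-$.
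\item \textbf{Step 4:} Screen a block of size $\bar N$ at rank $m$ with $\tilde\theta$. Return the fit (\ref{cqr}) to its retained units, with ranks $k_j$ and weights $a_j$.
\end{itemize}

One run reads at most $5N/16$ units, each once, and retains at most $n/16$ of them. Two runs and the $4d+2$ units needed for $\hat\sigma$ therefore stay within the budget. From now on $\hat\theta_1$ and $\hat\theta_2$ in (\ref{est}) come from two such runs.

\begin{theorem}\label{upper}
There are constants $A$, $A_1$ and $C$, depending only on $L$, such that under (C2)--(C5)
\[
P\big(\|\hat\beta_S-\beta\|_\Gamma^2\le C\,d/\cI\big)\ge1-C/N .
\]
The same bound holds for each of the two runs.
\end{theorem}

Combining the three theorems gives the main result. Let $\eta_M=\inf_\theta\|\beta-B\T\theta\|_\infty$, which is $O(M^{-p-1})$ when $\beta$ has $p+1$ bounded derivatives.

\begin{theorem}\label{main}
Let $x$ have a fixed Gaussian law, and take $A$ and $A_1$ as in Theorem \ref{upper}. Assume (C3), (C4) and $\eta_M^2\cI\to0$. Then for every $t\in[0,1]$, as $N\to\infty$,
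\[
\frac{\hat\beta_S(t)-\beta(t)}{\hat\sigma(t)}\stackrel{d}{\longrightarrow}N(0,1),
\qquad
\hat\sigma^2(t)\asymp_P\frac{B(t)\T\Sigma^{-1}B(t)}{\cI},
\]
where $\asymp_P$ means that the ratio and its reciprocal are $O_P(1)$. With $\beta_M(t)$ in place of $\beta(t)$, the Kolmogorov distance to $N(0,1)$ is $O(1/d)$, uniformly in $t$ and $f$.
\end{theorem}

Our conditions are not a subset of those of Pan et al.\ (2024). They take bounded curves and allow a roughness penalty. We use no penalty, and our normal limits need elliptical curves, although Theorems \ref{lower} and \ref{upper} do not. Some change of conditions is unavoidable, since their condition (C6) asks for $\max_i(N\pi_i)^{-1}=O(n^{-1})$, whereas this maximum is at least one for any sampling probabilities $\pi_i$. We use none of their results. Optimality here refers to the integrated error and holds up to constants, which we have not tuned. We do not treat a data-driven choice of $M$.

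\section{Examples}

For the Beta$(\gamma,\gamma)$ and Gamma$(\gamma)$ laws with $\gamma\ge1$ we have $H(u)\asymp u^{-1/\gamma}$. The case $\gamma=1$ gives the uniform and exponential laws. For normal errors $H(u)^2\asymp\log(1/u)$, and for logistic and Laplace errors $H\asymp1$. Integration gives Table 1.

\begin{table}[ht]
\centering
\caption{The order of $\cI$. At a given basis, it replaces $n$ in the variance of Pan et al.\ (2024).}
\medskip
\begin{tabular}{ll}
\toprule
Error law & Order of $\cI(d,n)$\\
\midrule
Beta or Gamma, $1\le\gamma<2$ & $N(N/d)^{2/\gamma-1}$\\
Beta or Gamma, $\gamma=2$ & $N\log(n/d)$\\
Beta or Gamma, $\gamma>2$ & $n(N/n)^{2/\gamma}$\\
Normal & $n\log(eN/n)$\\
Logistic or Laplace & $n$\\
\bottomrule
\end{tabular}
\end{table}

In the first two rows $\cI/N\to\infty$. The variance is then of smaller order than that of full-data CQR with fixed levels, and hence than that of any method which reproduces it. For example, take uniform errors, cubic splines and a slope with four bounded derivatives. Theorem \ref{main} applies with $d\asymp N^{1/4}$ and $n$ a large multiple of $N^{1/4}\log^2N$, and the variance factor is $N^{-7/4}$. In the last three rows, methods that also use sums over the discarded units are not screening rules and may do better.

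The contrast between these rows is general. For a fixed log-concave $f$, the integral $\int_0^{1/2}H^2$ is finite exactly when $f$ is absolutely continuous with finite Fisher information; this follows from Lemma \ref{lc} and Hardy's inequality. Suppose that $d\log^2N=o(N)$. If the integral is finite, then $\cI(d,n)/\cI(d,N)\to0$ whenever $n/N\to0$. If it is infinite, the ratio tends to one when $n/N\to0$ slowly enough. So a vanishing fraction of the data can keep the full-data rate if and only if the Fisher information is infinite.

\section{An application to minimax rates}

Let $g^{[r]}$ be the result of applying $g\mapsto\int_\cdot^1g$ to $g$ a total of $r$ times. For integers $1\le q,r\le p+1$, put $\mathcal W=\{\beta:\|\beta\|_2^2+\|\beta^{(q)}\|_2^2\le1\}$ and assume
\begin{equation}\label{link}
\|g\|_\Gamma\asymp\|g^{[r]}\|_2\qquad\text{uniformly in }g\in L^2[0,1].
\end{equation}
Brownian motion satisfies (\ref{link}) with $r=1$, and its repeated integrals give larger $r$. Let $d_*$ be the smallest positive integer $d$ with $d^{2q+2r+1}\ge\cI(d,n)$.

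\begin{theorem}\label{sob}
Assume (C2), (C3), (\ref{link}), $Ex=0$, $n\le N$, $d_*\ge\log^2N$ and $d_*\log^2N=o(n)$. There are constants $c,C>0$, free of $f$, such that the following hold for large $N$. With $d$ a suitable constant multiple of $d_*$,
\[
\inf_{\beta\in\mathcal W}P\big(\|\hat\beta_S-\beta\|_2^2\le Cd_*^{-2q}\big)\ge1-C/N .
\]
For every screening rule with budget $n$ and every estimator $\hat\beta$,
\[
\sup_{\beta\in\mathcal W}P\big(\|\hat\beta-\beta\|_2^2\ge cd_*^{-2q}\big)\ge1/2 .
\]
\end{theorem}

In the first row of Table 1, $d_*\asymp N^{1/\{\gamma(q+r)+1\}}$. Taking $n=N$ shows that the full-data minimax rate is $N^{-2q/\{\gamma(q+r)+1\}}$. This is polynomially faster than the rate $N^{-2q/(2q+2r+1)}$ for normal errors, and every budget with $n/(d_*\log^2N)\to\infty$ attains it.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

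Five lemmas precede the proofs of the theorems. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $L$. Statements about the upper tail apply to the lower tail after a change of sign. We write $\xi(u)=F^{-1}(1-u)$ and $\bar u=\min(u,1-u)$.

Besides Chernoff's and Hoeffding's inequalities, we use two standard facts (Vershynin 2018, Chapters 4 and 6). Let $w,w_1,w_2,\dots\in\mathbb R^k$ be independent copies with identity covariance and $Ee^{w\T a}\le e^{L^2\|a\|^2/2}$ for all $a$. Then, for $s\ge0$ and $\nu\ge k$,
\begin{equation}\label{sg}
P\{\|w\|^2>C(k+s)\}\le e^{-s},\qquad
P\Big(\Big\|\frac1\nu\sum_{i\le\nu}w_iw_i\T\Big\|>C\Big)\le2e^{-\nu}.
\end{equation}

\begin{lemm}\label{lc}
Assume (C3). For $0<u\le u'\le1/2$ and $v\in\mathbb R$,
\begin{gather}
h_+(u')\le h_+(u)\le2(u'/u)h_+(u'),\label{dbl}\\
\frac{\log(u'/u)}{h_+(u)}\le\xi(u)-\xi(u')\le\frac{\log(u'/u)}{h_+(u')},\label{gap}\\
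P\{\varepsilon>\xi(u)+v\}\le ue^{-h_+(u)v},\qquad f\{\xi(u)+v\}\le uh_+(u)e^{h_+(u)|v|}.\label{tail}
\end{gather}
Inequality (\ref{dbl}) also holds for $H$. Moreover $|f'/f|\le H(\bar u)$ at $\xi(u)$, for almost every $u\in(0,1)$.
\end{lemm}

\pf{Lemma \ref{lc}} Let $J(u)=f\{\xi(u)\}$. Since $J'(u)=-(\log f)'\{\xi(u)\}$ is nonincreasing, $J$ is positive and concave on $(0,1)$. Hence $J(u)/u$ is nonincreasing, $J(u)/(1-u)$ is nondecreasing, and the one-sided derivatives of $J$ are at most $J(u)/\bar u$ in absolute value. This gives (\ref{dbl}) and the last claim. Integrating $-\xi'(u)=1/\{uh_+(u)\}$ gives (\ref{gap}). The function $\log(1-F)$ is concave because the hazard is monotone. The two bounds in (\ref{tail}) are the tangent-line bounds for $\log(1-F)$ and $\log f$ at $\xi(u)$. \done

\begin{lemm}\label{order}
Assume (C2) and (C3). Take a block of $N'\le N$ units, a fixed pilot $\theta$ with $\|B\T\theta-\beta\|_\Gamma=\sigma$, and a rank $k$. Put $u=k/N'$. There are $c_1=c_1(L)>0$ and an absolute constant $C_1$ such that each of the following holds with probability at least $1-Ce^{-ck}-CN^{-3}$.
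\begin{itemize}
\item[(i)] If $u\le1/4$, the $k$-th largest error lies in $[\xi(5u/4),\xi(4u/5)]$.
\item[(ii)] If $u\le1/32$ and $\sigma H(u)\sqrt{\log N}\le c_1$, screening at rank $k$ retains the units with the $2k$ largest and the $2k$ smallest errors.
\item[(iii)] If $u\le1/32$ and $\sigma H(u)\le c_1$, the distances $s^\pm$ between the residuals of ranks $k$ and $8k$ in the two tails satisfy $H(u)/C_1\le1/s^++1/s^-\le C_1H(u)$.
\end{itemize}
\end{lemm}

\pf{Lemma \ref{order}} Up to a common constant, the residuals are $\varepsilon_i+\zeta_i$, where $\zeta_i=\ip{x_i-Ex}{\beta-B\T\theta}$ is independent of $\varepsilon_i$. Suppose $u\le1/4$ and $\sigma h_+(u)\le c_1$ with $c_1$ small. By (\ref{tail}) and (\ref{dbl}),
\[
P\{\varepsilon+\zeta>\xi(4u/5)\}\le(4u/5)Ee^{h_+(4u/5)\zeta}\le0.9u .
\]
By (\ref{gap}), $\xi(6u/5)-\xi(5u/4)\ge c/h_+(u)$. Chebyshev's inequality then gives
\[
P\{\varepsilon+\zeta>\xi(5u/4)\}\ge(6u/5)P\{\zeta\ge-c/h_+(u)\}\ge1.1u .
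\]
By Chernoff's inequality, the $k$-th largest of the $\varepsilon_i+\zeta_i$ lies in $[\xi(5u/4),\xi(4u/5)]$ with probability at least $1-2e^{-ck}$. The case $\zeta=0$ is (i).

For (iii), apply this at ranks $k$ and $8k$. It gives
\[
\xi(5u/4)-\xi(32u/5)\le s^+\le\xi(4u/5)-\xi(10u).
\]
By (\ref{dbl}) and (\ref{gap}), both ends are within absolute constant factors of $1/h_+(u)$.

For (ii), the $2k$ largest errors are at least $\xi(5u/2)$. The $8k$-th largest residual is at most $\xi(32u/5)\le\xi(5u/2)-c/H(u)$. With probability at least $1-2N^{-3}$ we have $\max_i|\zeta_i|\le C\sigma\sqrt{\log N}$, which is below $c/H(u)$ when $c_1$ is small. \done

\begin{lemm}\label{pos}
Let $v_1,\dots,v_\nu$ be independent copies of $w_1-w_2$, with $w_1,w_2$ as in (\ref{sg}) and of dimension at most $d+1$. There are $c_2,C_2>0$ such that, if $\nu\ge C_2d$, then with probability at least $1-Ce^{-c\nu}$,
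\[
\sum_{i\le\nu}(v_i\T\delta)_+\ge c_2\nu\|\delta\|\qquad\text{for all }\delta .
\]
\end{lemm}

\pf{Lemma \ref{pos}} For a unit vector $\delta$, the variable $v_1\T\delta$ is symmetric, has variance 2, and has fourth moment at most $C$. By H\"older's inequality, $E(v_1\T\delta)_+\ge3c_2$ for some $c_2>0$. By Hoeffding's inequality for sub-Gaussian variables, $\nu^{-1}\sum_i(v_i\T\delta)_+\ge2c_2$ except with probability $2e^{-c\nu}$. By (\ref{sg}) this average is $C$-Lipschitz in $\delta$, except with probability $2e^{-\nu}$. The unit sphere has a $(c_2/C)$-net with at most $e^{C'd}$ points, and a union bound completes the proof. \done

\begin{lemm}\label{fit}
Assume (C2), (C3) and $d\ge\log^2N$. Take a block of $N'\le N$ units and one or more ranks $k_j=2^jk_0\le N'/16$. Put
\[
h_j=H(k_j/N'),\qquad I=\sum_jk_jh_j^2 .
\]
Let the weights be fixed with $h_j/C_1\le a_j\le C_1h_j$, and suppose $\Delta^2\le2d/I$. There is $R=R(L)\ge2$ such that, if $k_0\ge R^2d$, the following holds with probability at least $1-CN^{-2}$. For every subset $S$ of the block that contains the $2\max_jk_j$ most extreme errors in each tail, every minimizer $\theta$ of (\ref{profile}) satisfies
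\[
\|B\T\theta-\beta\|_\Gamma\le R\sqrt{d/I}.
\]
\end{lemm}

\pf{Lemma \ref{fit}} Choose $\|\cdot\|_\Gamma$-orthonormal coordinates on the span of $\beta$ and the splines, ignoring any null direction. Up to a common constant, the residuals at $\theta$ are $\varepsilon_i+w_i\T\delta$. Here $\delta$ is the coordinate vector of $\beta-B\T\theta$, and the $w_i$ are as in (\ref{sg}), have dimension at most $d+1$, and are independent of the errors. Write $Q_S(\delta)$ for (\ref{profile}), extended to all $\delta$, and $Q(\delta)$ for the same function of the whole block. Then $Q_S$ is convex, $Q_S\le Q$ and $Q_S(0)=Q(0)$.

The value $\theta_0$ corresponds to a point $\delta_0$ with $\|\delta_0\|=\Delta<\varrho$, where $\varrho=R\sqrt{d/I}$. By convexity it suffices to show that $Q_S(\delta)>Q(\delta_0)$ whenever $\|\delta\|=\varrho$. Since $k_jh_j^2\le I$ and $k_j\ge R^2d$, we have $h_j\Delta\le h_j\varrho\le1$. The constants below do not depend on $R$.

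\emph{The linear term.} Let $E_j^+$ and $E_j^-$ index the $k_j$ largest and the $k_j$ smallest errors. Put
\[
\psi_i=\sum_ja_j\{1(i\in E_j^+)-1(i\in E_j^-)\},\qquad Y=\sum_i\psi_iw_i .
\]
Then
\[
\sum_i\psi_i^2=2\sum_{j,l}2^{-|j-l|/2}(a_j\sqrt{k_j})(a_l\sqrt{k_l})\le CI .
\]
Conditioning on the errors and using (\ref{sg}), we get $\|Y\|\le C\sqrt{dI}$ except with probability $e^{-d}$.

\emph{The lower bound on the sphere.} Let $\nu_j=\lfloor c_3k_jh_j\varrho\rfloor$, with $c_3\le1/2$ chosen below, so that $\nu_j\le k_j/2$. Call $j$ good if $\nu_j\ge C_2d$. Fix a good $j$ and work in the tail with the larger hazard, say $h_+(k_j/N')\ge h_j/2$. Counting from the top, pair the errors of ranks $k_j-l+1$ and $k_j+l$, for $l=1,\dots,\nu_j$. All these units lie in $S$.

The values $1-F(\varepsilon_i)$ of the paired units are $2\nu_j$ consecutive uniform order statistics. Their range is distributed as the $(2\nu_j-1)$-th uniform order statistic. By Chernoff's inequality and Lemma \ref{order}(i), except with probability $Ce^{-cd}$, they span at most $4\nu_j/N'$ and lie in $[2k_j/(5N'),2k_j/N']$. By (\ref{dbl}) and (\ref{gap}), the two errors in each pair then differ by at most $C\nu_j/(k_jh_j)\le Cc_3\varrho$. Choose $c_3$ so that this is at most $c_2\varrho/2$.

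Write the pairs as $(i,i')$ with $i\in E_j^+$. Exchanging $i$ for $i'$ in any collection of pairs produces another subset of $S$ with $k_j$ elements. Hence
\[
T_{k_j}\{(\varepsilon_i+w_i\T\delta)_{i\in S}\}\ge\sum_{i\in E_j^+}(\varepsilon_i+w_i\T\delta)+\sum_{(i,i')}\{(w_{i'}-w_i)\T\delta-c_2\varrho/2\}_+ .
\]
The pairs depend only on the errors. By Lemma \ref{pos}, except with probability $Ce^{-cd}$, the last sum is at least $c_2\nu_j\varrho/2\ge ck_jh_j\varrho^2$ for all $\|\delta\|=\varrho$. In the other tail, and for $j$ that are not good, we use the same inequality with no exchange.

If $j$ is not good, then $k_jh_j\varrho\le Cd$. The sum of $k_jh_j^2\varrho^2$ over such $j$ is therefore at most $Cd^2\sum_jk_j^{-1}\le Cd$. Multiplying by $a_j$ and summing, we obtain, for $\|\delta\|=\varrho$,
\begin{equation}\label{low}
Q_S(\delta)-Q(0)\ge Y\T\delta+c(I\varrho^2-Cd)\ge(cR^2-CR-C)d .
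\end{equation}

\emph{The upper bound at $\delta_0$.} Put $\zeta_i=w_i\T\delta_0$. Fix $j$ and let $b$ be the $k_j$-th largest error. Using this $b$ in the definition of $T_{k_j}$ gives
\[
T_{k_j}(\varepsilon+\zeta)\le T_{k_j}(\varepsilon)+\sum_{i\in E_j^+}\zeta_i+\sum_iD_i,\qquad D_i=(|\zeta_i|-|\varepsilon_i-b|)_+ .
\]
Condition on $b$, on the event in Lemma \ref{order}(i), and on which units lie above, at and below $b$. The other $N'-1$ errors are then independent. By (\ref{tail}) and (\ref{dbl}), the sum of their densities at $b+v$ is at most $CN'f(b+v)\le Ck_jh_je^{Ch_j|v|}$. Also
\[
e^{h_jD_i}-1\le h_j|\zeta_i|e^{h_j|\zeta_i|}1(|\varepsilon_i-b|\le|\zeta_i|).
\]
Summing conditional expectations over these units and using $h_j\Delta\le1$, we find
\[
\sum_iE(e^{h_jD_i}-1)\le Ck_jh_j^2E(\zeta_1^2e^{Ch_j|\zeta_1|})\le Ck_jh_j^2\Delta^2 .
\]
The unit at $b$ has $Ee^{h_jD_i}\le C$. By independence and Markov's inequality, $h_j\sum_iD_i\le Ck_jh_j^2\Delta^2+3\log N$ except with probability $CN^{-3}$. There are at most $\log_2N$ ranks, so summing over them and over both tails yields
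\begin{equation}\label{up}
Q(\delta_0)-Q(0)\le\|Y\|\Delta+CI\Delta^2+C\log^2N\le Cd .
\end{equation}
For large $R$, the right side of (\ref{low}) exceeds that of (\ref{up}). The total failure probability is at most $C(e^{-cd}+N^{-3})\log N\le CN^{-2}$. \done

\begin{lemm}\label{record}
Apply a screening rule with budget $n$ to independent, identically distributed units $O_i$. Let $\mathcal F$ be generated by the final record and the seed, and let $R_i$ indicate that unit $i$ is retained. If the vectors $\ell_i=\ell(O_i)$ satisfy $E\ell_i=0$ and $\|E\ell_i\ell_i\T\|\le\kappa$, then
\[
E\Big\|\sum_iE(\ell_i\mid\mathcal F)\Big\|^2\le E\sum_iR_i\|\ell_i\|^2+n\kappa .
\]
\end{lemm}

\pf{Lemma \ref{record}} Let $\mathcal F_s$ be the information after $s$ queries. Let $\mathcal A_{is}$ be the union of the sets queried so far for unit $i$, and let $p_{is}$ be its measure under the law of one unit. By induction on $s$, the unretained units are independent given $\mathcal F_s$, and unit $i$ has its original law conditioned to avoid $\mathcal A_{is}$. Each query thus changes only one of the martingales $E(\ell_i\mid\mathcal F_s)$. They are therefore orthogonal, and the left side equals $\sum_iE\|E(\ell_i\mid\mathcal F)\|^2$.

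Let $p_i$ be the final value of $p_{is}$. If $R_i=1$, then $E(\ell_i\mid\mathcal F)=\ell_i$. If $R_i=0$, the Cauchy--Schwarz inequality, applied to the covariance of $\ell_i$ with an indicator, gives $\|E(\ell_i\mid\mathcal F)\|^2\le\kappa p_i/(1-p_i)$. The process that equals $1/(1-p_{is})$ until unit $i$ is retained, and zero afterwards, is a supermartingale starting at one. Hence
\[
E\frac{(1-R_i)p_i}{1-p_i}=E\frac{1-R_i}{1-p_i}-E(1-R_i)\le ER_i .
\]
Summing over $i$ proves the lemma. \done

\section{The proofs of the theorems}

\pf{Theorem \ref{clt}} Put $z_i=\omega_i\Sigma^{-1/2}\int G_iB$ and $\tilde\varepsilon_i=\varepsilon_i+\omega_i\ip{G_i}{\beta-\beta_M}$. By the definition of $\beta_M$, the Gaussian variable $\ip{G_i}{\beta-\beta_M}$ is uncorrelated with $\int G_iB$, and so is independent of it. Thus $(Oz_i,\tilde\varepsilon_i)$ has the law of $(z_i,\tilde\varepsilon_i)$ for every orthogonal matrix $O$. By equivariance, $\delta_l=\Sigma^{1/2}(\hat\theta_l-\theta_0)$ is the output of procedure $l$ on the data $(z_i,\tilde\varepsilon_i)$. It follows that $\delta_1$ and $\delta_2$ are independent and spherically symmetric.

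Each of the events $\delta_1=\delta_2$ and $\delta_1=-\delta_2$ agrees almost surely with $\delta_1=\delta_2=0$. We condition on the complement. Then
\[
Z(t)=e^W\sqrt d\,a\T V,\qquad a=\frac{\Sigma^{-1/2}B(t)}{\|\Sigma^{-1/2}B(t)\|},\quad V=\frac{\delta_1+\delta_2}{\|\delta_1+\delta_2\|},\quad W=\log\frac{\|\delta_1+\delta_2\|}{\|\delta_1-\delta_2\|}.
\]
A common rotation of $\delta_1$ and $\delta_2$ leaves $W$ unchanged. So $V$ is uniform on the sphere and independent of $W$. Changing the sign of $\delta_2$ shows that $W$ is symmetric. Further, $\tanh W=2\delta_1\T\delta_2/(\|\delta_1\|^2+\|\delta_2\|^2)$, so $|\tanh W|$ is stochastically at most $|V_1|$. Therefore
\begin{equation}\label{W}
EW=0,\qquad EW^2\le E\sinh^2W\le E\frac{V_1^2}{1-V_1^2}=\frac1{d-3}.
\end{equation}
The total variation distance between $\sqrt dV_1$ and $N(0,1)$ is at most $8/(d-4)$ (Diaconis \& Freedman 1987). Hence $P\{Z(t)\le v\}=E\Phi(ve^{-W})+O(1/d)$. The first two derivatives of $s\mapsto\Phi(ve^{-s})$ are bounded uniformly in $s$ and $v$. Taylor's formula gives $|E\Phi(ve^{-W})-\Phi(v)|\le C(|EW|+EW^2)$, and the first claim follows.

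For Gaussian curves, $2d\hat\Sigma_1$ and $2d\hat\Sigma_2$ are independent Wishart matrices with $2d$ degrees of freedom. So $\hat\sigma^2(t)/\sigma^2(t)=\chi^2_{2d}/(2\chi^2_{d+1})$, where the two chi-squared variables are independent of each other and of $(\delta_1,\delta_2)$. The logarithm of this ratio has mean and second moment $O(1/d)$. Subtracting half of it from $W$ and repeating the last step proves the second claim. \done

\pf{Theorem \ref{lower}} After projecting $\hat\beta-\beta_0$ on the span of the $e_j$, it suffices to consider an estimator $\hat\vartheta$ of $\vartheta$. The model is $y_i-\ip{x_i}{\beta_0}=z_i\T\vartheta+\varepsilon_i$, where $z_i=(\ip{x_i}{e_j})_{j\le d}$ is as in (\ref{sg}).

\emph{Revealing the extreme errors.} Let $a=d/(16N)$ and $\chi(u)=\min(1,\bar u/a)^2$. Given the errors, mark each unit independently with probability $1-\chi\{F(\varepsilon_i)\}$. The overall marking probability is $\pi=4a/3$. The number of marked units is binomial with mean $d/12$, so it is at most $d/2$ except with probability $e^{-cd}$.

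On that event, condition on the marked set and on $(x_i,\varepsilon_i,y_i)$ for its members. This fixes the projection of $\vartheta$ on the span of their $z_i$. The orthogonal component has dimension $d_1\ge d/2$ and still has independent $N(0,1/\cI')$ coordinates. From now on $\vartheta$, $\hat\vartheta$ and $z_i$ denote components in that subspace. The unmarked units are independent and follow a linear model with a known offset and error density
\[
f_0=f\,\chi(F)/(1-\pi).
\]
The given rule acts on them as a screening rule with budget $n$.

\emph{The information that remains.} Let $\phi=-f_0'/f_0$ and $b=n/(2N)$. By Lemma \ref{lc}, $|\phi|\le3H(\bar u)$ at $\xi(u)$. Under $f_0$ we may therefore write $\phi^2\le9H(b)^2+\phi_1^2$, where $\phi_1$ is $\phi$ restricted to $\bar u\le b$ and $E\phi_1^2\le C\int_0^bH^2\chi$. By (\ref{dbl}), $H^2\chi\le4H(a)^2$ on $(0,a]$. Using (\ref{dbl}) again and $n\ge4d$, we get
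\[
N\int_0^{d/N}H^2\chi\le CN\int_{d/N}^{2d/N}H^2\le C\cI,\qquad nH(b)^2\le4N\int_{b/2}^bH^2\le4\cI .
\]
Since $\sum_iR_i\le n\le N$, it follows that
\begin{equation}\label{trim}
E\sum_iR_i\phi(\varepsilon_i)^2\le C\cI,\qquad nE\phi(\varepsilon)^2\le C\cI .
\end{equation}
The density $f_0$ is locally Lipschitz inside its support, tends to zero at the ends, and has an integrable derivative. It is therefore absolutely continuous on $\mathbb R$.

Fix $\vartheta$ and apply Lemma \ref{record} with $\ell_i=\phi(\varepsilon_i)z_i$ and $\kappa=E\phi^2$. By (\ref{sg}), $E(\|z_i\|^2-Cd)_+\le Ce^{-d}\le C/N$. So $\Psi=\sum_iE_\vartheta(\ell_i\mid\mathcal F)$ has mean zero and, by (\ref{trim}),
\begin{equation}\label{score}
E_\vartheta\|\Psi\|^2\le Cd\,E_\vartheta\sum_iR_i\phi(\varepsilon_i)^2+(C+n)E\phi^2\le Cd\,\cI .
\end{equation}

\emph{Integration by parts.} Let $s>0$, and let $\Pi$ be the projection onto the centred ball of radius $\varrho=(sd/\cI')^{1/2}$ in $\mathbb R^{d_1}$. It is bounded and Lipschitz. Its divergence equals $d_1$ inside the ball and is nonnegative outside. The joint density of $\vartheta$ and the unmarked data has logarithmic gradient $-\cI'\vartheta+\sum_i\ell_i$ in $\vartheta$. Integrate by parts in $\vartheta$ with the data and the seed fixed, and then condition on $(\vartheta,\mathcal F)$. With (\ref{score}), this gives
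\[
d_1P(\|\hat\vartheta-\vartheta\|\le\varrho)\le E\big\{\Pi(\hat\vartheta-\vartheta)\T(-\cI'\vartheta+\Psi)\big\}\le\varrho\,(d_1\cI'+Cd\,\cI)^{1/2}\le Cd\sqrt s .
\]
Dividing by $d_1$ and removing the conditioning proves the bound. The case $s=0$ follows by letting $s$ decrease to zero. \done

\pf{Theorem \ref{upper}} It suffices to treat one run. Each block is independent of its pilot and its weights, so Lemmas \ref{order} and \ref{fit} apply conditionally on the earlier blocks. For a single rank the weight is irrelevant. Note also that $\bar N>N/32\ge32m$.

For $2d\le k\le N'/16$ and $N'\le N$, monotonicity of $H$ gives
\[
kH(k/N')^2\le2N\int_{k/(2N)}^{k/N}H^2 .
\]
These intervals are disjoint for dyadic ranks. Hence every fit in the algorithm has $I\le2\cI$, and (C5) supplies the condition $\Delta^2\le2d/I$ of Lemma \ref{fit}. Choose $A\ge R^2$ with $R/\sqrt A\le c_1$. Then choose $A_1$ so large that $m_0\ge Ad$ and $4R(d\log N/m_0)^{1/2}\le c_1$.

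In Step 1 we show by induction that the fit on block $l$ has error
\[
\sigma_l\le\frac{R\sqrt{d/m_0}}{H(m_0/N_l)}
\]
in $\|\cdot\|_\Gamma$. For $l=0$ this is Lemma \ref{fit}. If it holds for $l$, then (\ref{dbl}) gives $\sigma_lH(m_0/N_{l+1})\sqrt{\log N}\le c_1$. By Lemma \ref{order}(ii) the next subsample contains the $2m_0$ most extreme errors in each tail, and Lemma \ref{fit} gives the bound for $l+1$.

Since $m\ge m_0$ and $H$ is nonincreasing, the bound for $\tilde\theta$ also makes Lemma \ref{order}(ii) applicable in Steps 2 and 4. In Step 2, Lemma \ref{fit} gives
\[
\|B\T\check\theta-\beta\|_\Gamma\,H(k_0/\bar N)\le R/\sqrt A\le c_1 .
\]
By Lemma \ref{order}(iii), every weight from Step 3 is then within a factor $C_1$ of $h_j=H(k_j/\bar N)$. So Lemma \ref{fit} bounds the squared error in Step 4 by $R^2d/I$, with $I=\sum_jk_jh_j^2$.

It remains to compare $I$ with $\cI$. Split the integral (\ref{info}) at the points $k_j/N$. The largest rank exceeds $m/2$, and $k_0=Ad$. By (\ref{dbl}) and $\bar N>N/32$, the piece starting at $k_j/N$ contributes at most $Ck_jh_j^2$, and the initial piece at most $CA^2k_0h_0^2$. Thus $\cI\le CI$. We have used $O(\log N)$ events, each failing with probability at most $CN^{-2}$. \done

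\pf{Theorem \ref{main}} Put $c_x^2=E\|x-Ex\|_2^2$, so that $\|g\|_\Gamma\le c_x\|g\|_\infty$. Then $\Delta\le c_x\eta_M$, and (C5) holds for large $N$. Almost surely any $d+1$ of the $U_i$ affinely span $\mathbb R^d$, and the screened residuals have no ties. Under the transformations of Section 2.2 the centroid is equivariant and the pilot residuals change by a common constant. By induction over its fits, Algorithm 1 is equivariant. In particular we may take $Ex=0$.

Theorem \ref{lower} applies to one run. Indeed, the $8k$ largest residuals of a block can be sought by lowering a threshold along a finite grid, querying every unretained unit at each value, and stopping at $8k$ retentions. The smallest are treated likewise. This defines a screening rule with budget $n$. As the grid is refined and extended, it agrees with Algorithm 1 with probability tending to one.

Take $\cI'=\cI$, let the $e_j$ span the splines, and let $\beta_0$ be the true slope. Apply the theorem to the estimator $B\T\hat\theta_1+\beta_0-(\beta_0)_M$. Its error has norm $\|\delta_1\|$, in the notation of the proof of Theorem \ref{clt}, and by equivariance the law of $\delta_1$ does not depend on $\vartheta$. Hence
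\[
P(\|\delta_1\|^2\le sd/\cI)\le C\sqrt s+e^{-cd}.
\]
With $s=0$ we get $P(\hat\theta_1=\hat\theta_2)\le e^{-cd}$, and Theorem \ref{clt} gives the $O(1/d)$ bound. Together with Theorem \ref{upper}, the display gives $\|\delta_l\|^2\asymp_Pd/\cI$ for $l=1,2$. Now
\[
\|\delta_1-\delta_2\|^2=(\|\delta_1\|^2+\|\delta_2\|^2)(1-\tanh W).
\]
The order of $\hat\sigma^2(t)$ follows from (\ref{W}) and from $\hat\sigma(t)/\sigma(t)\to1$ in probability.

For the bias, let $v(t)^2=B(t)\T\Sigma^{-1}B(t)$. Every spline $g$ satisfies $|g(t)|\le v(t)\|g\|_\Gamma$, and $g=1$ gives $1\le c_xv(t)$. Let $g$ now be a spline with $\|\beta-g\|_\infty=\eta_M$. Since $\beta_M-g$ is the projection of $\beta-g$,
\[
|\beta_M(t)-\beta(t)|\le\eta_M+v(t)\|\beta-g\|_\Gamma\le2c_x\eta_Mv(t).
\]
The bias divided by $\hat\sigma(t)$ is thus $O_P(\eta_M\sqrt{\cI})=o_P(1)$, and Slutsky's theorem gives the limit. \done

\pf{Theorem \ref{sob}} Constants may now depend on $p$, $q$, $r$ and (\ref{link}). For $k\le p+1$, the $L^2$ distance from a function $v$ to the spline space is at most $Cd^{-k}\|v^{(k)}\|_2$ (Schumaker 2007, Chapter 6). Let $g$ be the $L^2$ projection of $\beta\in\mathcal W$ on the splines, so that $\|\beta-g\|_2\le Cd^{-q}$. Integration by parts shows that $\|(\beta-g)^{[r]}\|_2\le\sup\ip{\beta-g}{v}$, the supremum being over $\|v^{(r)}\|_2\le1$. Any spline may be subtracted from $v$. Hence
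\[
\Delta\le\|\beta-g\|_\Gamma\le Cd^{-q-r}.
\]
Take $d=ad_*$ with $a$ a large integer constant. Then $\Delta^2\le d/d_*^{2q+2r+1}\le d/\cI(d,n)$, which is (C5). By (\ref{dbl}), $d_*=o(n)$ and the minimality of $d_*$,
\[
\cI(d,n)\ge c\,\cI(d_*-1,n)\ge c\,d^{2q+2r+1}.
\]
So Theorem \ref{upper} gives $\|\hat\beta_S-g\|_\Gamma\le Cd^{-q-r}$. The function $(\hat\beta_S-g)^{[r]}$ is a polynomial of fixed degree on each knot interval. Equivalence of norms on such polynomials, after rescaling, gives $\|\hat\beta_S-g\|_2\le Cd^r\|(\hat\beta_S-g)^{[r]}\|_2\le Cd^{-q}$. This proves the upper bound.

For the lower bound take $d=d_*$ and a nonzero $\varphi\in C_c^\infty(0,1)$. Let $\mathcal V$ be spanned by the functions $\varphi^{(r)}(dt-j+1)$, $j=1,\dots,d$. Their supports are disjoint, as are those of their $r$-fold integrals. Thus for $g\in\mathcal V$,
\[
\|g\|_2\asymp d^r\|g\|_\Gamma,\qquad\|g^{(q)}\|_2\asymp d^{q+r}\|g\|_\Gamma .
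\]
Apply Theorem \ref{lower} on $\mathcal V$ with $\beta_0=0$ and $\cI'=a'd^{2q+2r+1}$. If the constant $a'$ is large, the prior gives $\mathcal W$ probability at least $1-e^{-cd}$. Projecting an estimator on $\mathcal V$ in $L^2$ does not increase its error. So, under the prior, $\|\hat\beta-\beta\|_2^2\ge csd^{-2q}$ with probability at least $1-C\sqrt s-e^{-cd}$. Taking $s$ small completes the proof. \done

\section*{References}
{\small
\begin{list}{}{\leftmargin 2em\itemindent -2em\itemsep 0pt\parsep 1pt}
\item Barnes, L. P., Han, Y. \& \"Ozg\"ur, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. \emph{J. Mach. Learn. Res.} 21.
\item Bradic, J., Fan, J. \& Wang, W. (2011). Penalized composite quasi-likelihood for ultrahigh dimensional variable selection. \emph{J. R. Stat. Soc. B} 73.
\item Cardot, H., Crambes, C. \& Sarda, P. (2005). Quantile regression when the covariates are functions. \emph{J. Nonparametr. Stat.} 17.
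\item Chernozhukov, V. (2005). Extremal quantile regression. \emph{Ann. Statist.} 33.
\item Compton, S. \& Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. Preprint.
\item Diaconis, P. \& Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 23.
\item El Karoui, N., Bean, D., Bickel, P. J., Lim, C. \& Yu, B. (2013). On robust regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci.} 110.
\item Gill, R. D. \& Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.
\item Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. \emph{Ann. Math. Statist.} 43.
\item Jin, J., Liu, S. \& Ma, T. (2023). Optimal subsampling algorithms for composite quantile regression in massive data. \emph{Statistics} 57.
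\item Jirak, M., Meister, A. \& Rei\ss, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. \emph{Ann. Statist.} 42.
\item Kato, K. (2012). Estimation in functional linear quantile regression. \emph{Ann. Statist.} 40.
\item Liu, H., You, J. \& Cao, J. (2023). Functional L-optimality subsampling for functional generalized linear models with massive data. \emph{J. Mach. Learn. Res.} 24.
\item Pan, J., Yuan, X. \& Wang, D. (2024). Optimal subsampling for functional composite quantile regression in massive data. arXiv:2406.19691.
\item Portnoy, S. \& Koenker, R. (1997). The Gaussian hare and the Laplacian tortoise. \emph{Statist. Sci.} 12.
\item Sang, P., Shang, Z. \& Du, P. (2022). Statistical inference for functional linear quantile regression. arXiv:2202.11747.
\item Schumaker, L. L. (2007). \emph{Spline Functions: Basic Theory}, 3rd ed. Cambridge University Press.
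\item Smith, R. L. (1994). Nonregular regression. \emph{Biometrika} 81.
\item Su, M. \& Wang, R. (2024). Subsampled one-step estimation for fast statistical inference. arXiv:2407.13446.
\item Tao, R., Zeng, D. \& Lin, D.-Y. (2020). Optimal designs of two-phase studies. \emph{J. Amer. Statist. Assoc.} 115.
\item Vayness, E. \& Sangnier, M. (2026). Subsampling for supervised learning in reproducing kernel Hilbert spaces. arXiv:2606.21260.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Wang, D., Wang, H. \& Hu, Q. (2026). Maximum-variance-reduction stratification for improved subsampling. arXiv:2601.18075.
\item Wang, H. \& Ma, Y. (2021). Optimal subsampling for quantile regression in big data. \emph{Biometrika} 108.
\item Wang, L. \& Xi, N. M. (2026). Optimal subsampling beyond first order: pooling with a self-sizing pilot. arXiv:2612.11341.
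\item Yan, Q., Li, H. \& Niu, C. (2023). Optimal subsampling for functional quantile regression. \emph{Statist. Papers} 64.
\item Yi, Y. \& Neykov, M. (2024). Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. \emph{Bernoulli} 30.
\item Zhu, H., Zhang, R., Li, Y. \& Yao, W. (2022). Estimation for extreme conditional quantiles of functional quantile regression. \emph{Statist. Sinica} 32.
\end{list}}

\end{document}
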